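# Sharp Hölder exponents for state constrained optimal control problems on time scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Šimon Hilscher and Zeidan derived differentiable sensitivity of optimal control problems on time scales from coercivity, and left open the extension to more general constraints. We determine how much of this sensitivity survives one smooth state constraint imposed on the output of a chain of $q\ge2$ delta integrators. Under controllability and coercivity assumptions, a scalar perturbation $\omega$ moves the minimizers by $O(|\omega|^{(2q-1)/(4q-4)})$ in $L^2$, on every compact time scale. This order is attained by a linear-quadratic problem with polynomial data on $[0,1]\cup[2,3]$, although the same assumptions give a Lipschitz estimate in both continuous and discrete time. For each $q$ we characterize the time scales on which the Lipschitz estimate always holds. For $q=2$ we characterize every Hölder exponent by an explicit sum over the gaps, and show that the optimal exponents fill $[3/4,1]$.

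**Mathematics Subject Classification.** 49K40, 49K15, 34N05, 90C31.

**Keywords and phrases.** Time scale, state constraint, coercivity, sensitivity analysis, Hölder stability, graininess.

## 1. Introduction

Let $\mathbb T\subset\mathbb R$ be compact, with $a:=\min\mathbb T<b:=\max\mathbb T$. We study, for a real parameter $\omega$ near $0$, the problem

$$\text{minimize}\quad J(x,u,\omega):=K(x(a),x(b),\omega)+\int_a^bL(t,x(t),u(t),\omega)\,\Delta t \tag{P$_\omega$}$$

over states $x\in \mathrm C^1_{\rm prd}$ and piecewise rd-continuous controls $u\in \mathrm C_{\rm prd}$ satisfying

$$x^\Delta(t)=f(t,x(t),u(t),\omega),\qquad \varphi(x(a),x(b),\omega)=0, \tag{1.1}$$

$$g(t,x_1(t),\omega)\le0,\qquad t\in\mathbb T. \tag{1.2}$$

Here $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, the function $\varphi$ has $k\ge0$ components, and $g$ is scalar. The state begins with $q$ blocks $x_1,\dots,x_q\in\mathbb R^l$, and the first $q-1$ block rows of the dynamics are

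$$x_1^\Delta=x_2,\quad\dots,\quad x_{q-1}^\Delta=x_q. \tag{1.3}$$

We call $q$ the *order* of the problem. The case $q=2$ describes a position constraint in a mechanical system. As usual, $\sigma$ and $\rho$ are the jump operators, $\mu(t):=\sigma(t)-t$, and $\nu(t):=t-\rho(t)$; see [3].

For problems with equality constraints on the control and the endpoints, Šimon Hilscher and Zeidan [10] obtained weak local minimality from controllability and coercivity. With separated endpoints and a further invertibility condition, they obtained $\mathrm C^1$ dependence on parameters. A reduction of joint endpoints to separated ones is given in [11]. These results place no restriction on the geometry of $\mathbb T$. Section 5 of [10] proposes an extension to constraints $u(t)\in U$ and to more general ones. For state constraints on time scales a maximum principle is available [2], but we know of no sensitivity result.

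With inequality constraints, the natural replacement for differentiability is a Lipschitz estimate. On a finite time scale it follows from strong regularity [9]. On an interval, Lipschitz estimates in $L^2$ were proved by Dontchev and Hager [5] for first order constraints and by Hermant [6] for a second order constraint. Malanowski and Maurer [7] proved differentiability for higher orders under assumptions on the contact set. For abstract problems with quadratic growth and a constraint qualification, the general exponent is $1/2$; see [4, Chap. 4].

Our first goal is to show that the Lipschitz estimate common to the two classical cases fails on hybrid time scales, and to find its sharp replacement. Under hypotheses (H1)–(H4) below, the exponent

$$\theta_q:=\frac{2q-1}{4q-4},\qquad q\ge2,$$

is valid on every time scale (Thm. 3.1). It is attained on $[0,1]\cup[2,3]$, the time scale of [10, Ex. 3.7], by a problem whose optimal control moves by the exact order $\omega^{1/2}$ in the supremum norm (Thm. 4.1).

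Our second goal is to identify the time scales on which more is true (Thm. 4.2). All problems of order $q$ satisfying (H1)–(H4) obey a Lipschitz estimate exactly when $\mu$ has $q-1$ delta derivatives in $L^2$. For $q=2$ this means

$$\sum_{t>a,\ \mu(t)>0}\frac{\mu(t)^2}{\nu(t)}<\infty,\qquad\text{with } 1/0:=\infty. \tag{1.4}$$

When this series diverges, the growth of a truncated version of it determines the optimal exponent.

The source of these effects is the familiar formula $(t^2)^\Delta=2t+\mu(t)$, which shows that a smooth function need not be twice delta differentiable [3, Chap. 1]. A trajectory of (1.3) may therefore be unable to follow a smoothly moving obstacle. The main work is to measure the cost of following it approximately.

Section 2 contains the hypotheses. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 discusses the scope of the results, and Appendix A proves two lemmas on approximation.

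## 2. State constrained problem on time scales

The $\Delta$-measure is Lebesgue measure on $\mathbb T$ plus an atom $\mu(t)$ at each $t$. The $\nabla$-measure has the atoms $\nu(t)$ instead. For $s<t$ in $\mathbb T$, the integral $\int_s^t\cdots\Delta\tau$ extends over $[s,t)$, and

$$\int_s^tp^\sigma\,\Delta\tau=\int_{(s,t]}p\,\nabla\tau.$$

The spaces $L^p$ and the term "a.e." refer to the $\Delta$-measure. For real $s\ge a$ we put $\lfloor s\rfloor:=\max\{t\in\mathbb T:t\le s\}$. The letters $c,C$ denote positive constants which may change from line to line.

Let $\lambda$ be a signed measure on $\mathbb T$, with total variation $\|\lambda\|$. Its *iterated tails* are

$$p_1(t):=\lambda([t,b]),\qquad p_{j+1}(t):=\int_t^bp_j^\sigma(s)\,\Delta s.$$

For absolutely continuous $y$, Fubini's theorem gives

$$\int y\,d\lambda=p_1(a)\,y(a)+\int_a^bp_1^\sigma\,y^\Delta\,\Delta t. \tag{2.1}$$

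For $z=(\xi,v)$ in the Hilbert space $Z_q:=\mathbb R^q\times L^2$, solve

$$y_j^\Delta=y_{j+1}\ \ (j<q),\qquad y_q^\Delta=v,\qquad y_j(a)=\xi_j,$$

and set $\Lambda z:=y_1\in \mathrm C(\mathbb T)$. The range $W^q:=\Lambda Z_q$ is the Sobolev space of order $q$ on $\mathbb T$. Iterating (2.1) yields

$$\Lambda^*\lambda=\big(p_1(a),\dots,p_q(a),\,p_q^\sigma\big). \tag{2.2}$$

Fix a feasible pair $(\hat x,\hat u)$ of (P$_0$). A hat on a function denotes evaluation along this pair at $\omega=0$. For $d=(\xi,v)\in Z:=\mathbb R^n\times (L^2)^m$, write $\|d\|^2:=|\xi|^2+\|v\|_2^2$ and $\|d\|_\infty:=|\xi|+\|v\|_\infty$. Let $\eta[d,\omega]$ solve

$$\eta^\Delta=\hat f_x\,\eta+\hat f_u\,v+\hat f_\omega\,\omega,\qquad\eta(a)=\xi.$$

With $\eta=\eta[d,0]$, put $Md:=\hat\varphi_{x(a)}\,\eta(a)+\hat\varphi_{x(b)}\,\eta(b)$. We call the problem *regular* if the following hypotheses hold.

**(H1)** The functions $K,\varphi$ are $\mathrm C^2$, and $g\in \mathrm C^\infty(\mathbb R\times\mathbb R^l\times\mathbb R)$. The functions $f,L$ are twice differentiable in $(x,u,\omega)$. They and these derivatives are rd-continuous in $t$. On bounded sets they are bounded, and continuous in $(x,u,\omega)$ uniformly in $t$.

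**(H2)** There are $\hat\gamma\in\mathbb R^k$, a finite measure $\hat\lambda\ge0$ carried by $\{\hat g=0\}$, and a function $\hat p$ of bounded variation such that, with $\tilde K:=K+\hat\gamma^T\varphi$ and $H:=(\hat p^\sigma)^Tf+L$,

$$\hat p^T(t)=\tilde K_{x(b)}+\int_t^b\hat H_x\,\Delta s+\int_{[t,b]}\hat g_x\,d\hat\lambda,\qquad -\hat p^T(a)=\tilde K_{x(a)},\qquad \hat H_u=0\ \text{ a.e.}$$

The derivatives of $\tilde K$ are taken at $(\hat x(a),\hat x(b),0)$.

**(H3)** The set $\{\hat g=0\}$ has a relatively open neighborhood $\mathcal O\subset\mathbb T$ on which $|\hat g_{x_1}|\ge c_0>0$. For all $y\in(W^q)^l$ and $e\in\mathbb R^k$ there is $d\in Z$ with $\eta_1[d,0]=y$ on $\mathcal O$ and $Md=e$.

**(H4)** For some $\alpha>0$ we have $J''(d)\ge\frac\alpha2\|d\|^2$ whenever $Md=0$. Here, with $\eta=\eta[d,0]$ and with $\Gamma$ the Hessian of $\tilde K$ in the endpoints,

$$2J''(d):=\binom{\eta(a)}{\eta(b)}^{\!T}\Gamma\binom{\eta(a)}{\eta(b)}+\int_a^b\binom\eta v^{\!T}\nabla^2_{(x,u)}\hat H\binom\eta v\,\Delta t+\int\eta^T\hat g_{xx}\,\eta\,d\hat\lambda.$$

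The controllability condition (H3) holds, for instance, if $k=0$, $\hat g_{x_1}\neq0$ on the contact set, and the $q$-th block row of $\hat f_u$ has a bounded right inverse.

Let $\mathcal F_\delta(\omega)$ be the set of feasible pairs of (P$_\omega$) with $|x(a)-\hat x(a)|+\|u-\hat u\|_\infty\le\delta$. Let $V_\delta(\omega)$ be the infimum of $J$ over this set.

**Definition 2.1.** Let $\theta\in(1/2,1]$. The problem is *$\theta$-stable* if there are $\delta,C>0$ such that, for all small $|\omega|$, the set $\mathcal F_\delta(\omega)$ is nonempty and its elements satisfy

$$\|x-\hat x\|_\infty^2+\|u-\hat u\|_2^2\le C\big\{J(x,u,\omega)-V_\delta(\omega)+|\omega|^{2\theta}\big\}.$$

Minimizers over $\mathcal F_\delta(\omega)$ then lie within $O(|\omega|^\theta)$ of $(\hat x,\hat u)$. So do the $|\omega|^{2\theta}$-minimizers, which always exist.

We use Robinson's stability theorem in the following form; see [8] or [4, Thm. 2.87].

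**Proposition 2.2.** *Let $X,Y$ be Banach spaces and $\mathcal K\subset Y$ a closed convex cone. Let $G:X\times\mathbb R\to Y$ be $\mathrm C^1$ near $(0,0)$, with $G(0,0)\in\mathcal K$ and $0\in\operatorname{int}\{G(0,0)+G_d(0,0)X-\mathcal K\}$. Then, for $(d,\omega)$ near $(0,0)$,*

$$\operatorname{dist}\big(d,\{d':G(d',\omega)\in\mathcal K\}\big)\le C\operatorname{dist}(G(d,\omega),\mathcal K).$$

## 3. Stability *via* coercivity

Two properties of the time scale enter the estimates. The first is

$$\mu\text{ coincides a.e. with a function in }W^{q-1}. \tag{3.1}$$

Since $(t^2)^\Delta=2t+\mu$, this is equivalent to $t^2\in W^q$. For the second, define for $\varepsilon>0$ the finite sum

$$\Sigma(\varepsilon):=\sum_{t:\ \mu(t)(t-a)\ge\varepsilon}\frac{\mu(t)^2}{t-\lfloor t-\varepsilon/\mu(t)\rfloor}.$$

As $\varepsilon\downarrow0$, it increases to the series in (1.4). The second property is

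$$\Sigma(\varepsilon)=O(\varepsilon^{-\kappa(\theta)})\ \text{ as }\varepsilon\downarrow0,\qquad \kappa(\theta):=\frac{2-2\theta}{2\theta-1}. \tag{3.2}$$

Note that $\kappa(1)=0$ and $\kappa(\theta_q)=2q-3$.

**Theorem 3.1** (Upper bounds)**.** *A regular problem of order $q\ge2$ is*

1. *$\theta_q$-stable, on every compact time scale;*
2. *$1$-stable, if (3.1) holds;*
3. *$\theta$-stable, if $q=2$, $\theta\in(1/2,1]$, and (3.2) holds.*

The proof rests on two lemmas, which are proved in Appendix A. The first is an inequality of Landau–Kolmogorov type.

**Lemma 3.2.** *For every signed measure $\lambda$, every $r\in(0,1]$, and $2\le j\le q$,*

$$\|p_j\|_\infty\le r^{j-1}\|\lambda\|+C\,r^{j-q-1/2}\,\|\Lambda^*\lambda\|,$$

*where $C$ depends only on $q$.*

Let $\mathcal D_q$ consist of the functions $\zeta=F(t,\Lambda z_1,\dots,\Lambda z_l)$ with $F\in \mathrm C^\infty$, $z_i\in\mathbb R^q\times L^\infty$, and $l$ arbitrary. It contains $t^2$ and every smooth function of $(t,\hat x_1(t))$. As in interpolation theory [1, Chap. 7], we measure the cost of approximating $\zeta$ by

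$$E_q(\zeta,\varepsilon):=\inf\big\{\|z\|^2:\ z\in Z_q,\ \|\Lambda z-\zeta\|_\infty\le\varepsilon\big\}.$$

**Lemma 3.3.** *Let $q\ge2$ and $\zeta\in\mathcal D_q$. The following hold for small $\varepsilon>0$, with $C$ independent of $\varepsilon$.*

1. *$E_q(\zeta,\varepsilon)\le C\varepsilon^{3-2q}$.*
2. *If (3.1) holds, then $\zeta\in W^q$.*
3. *If $q=2$, then $E_2(\zeta,C\varepsilon)\le C\,(1+\Sigma(\varepsilon))$.*
4. *$\Sigma(\varepsilon)\le b-a+4E_2(t^2,\varepsilon/8)$.*

*Proof of Theorem 3.1.* In each of the three cases, Lemma 3.3 gives for the asserted exponent $\theta$

$$E_q(\zeta,\varepsilon)=O(\varepsilon^{-\kappa(\theta)})\qquad\text{for every }\zeta\in\mathcal D_q. \tag{3.3}$$

We deduce $\theta$-stability by comparing upper and lower estimates of the value, following the general scheme of [4, Chap. 4].

*Step 1. Expansion of the Lagrangian.* Adding a multiple of $|\varphi|^2$ to $K$ changes neither the cost of feasible pairs nor (H2), and it adds the same multiple of $|Md|^2$ to $J''$. Since $M$ has finite rank, we may thus assume that $J''(d)\ge\frac\alpha4\|d\|^2$ on all of $Z$.

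Let $d=(\xi,v)$ with $v\in \mathrm C_{\rm prd}$, and let $\|d\|_\infty+|\omega|$ be small. The control $u=\hat u+v$ and the initial value $\hat x(a)+\xi$ determine a state $x$. With $s:=\|d\|+|\omega|$, Gronwall's inequality gives

$$\|x-\hat x\|_\infty\le Cs,\qquad\|x-\hat x-\eta[d,\omega]\|_\infty\le Cs^2,\qquad\|\eta[d,0]\|_\infty\le C(|\xi|+\|v\|_1). \tag{3.4}$$

Along $(x,u)$ define

$$\mathcal L(d,\omega):=J+\hat\gamma^T\varphi+\int g\,d\hat\lambda=\tilde K+\int_a^b\{H-(\hat p^\sigma)^Tx^\Delta\}\,\Delta t+\int g\,d\hat\lambda.$$

By (2.1) and (H2), the difference $y=x-\hat x$ satisfies

$$\int_a^b(\hat p^\sigma)^Ty^\Delta\,\Delta t=\tilde K_{x(a)}\,y(a)+\tilde K_{x(b)}\,y(b)+\int_a^b\hat H_x\,y\,\Delta t+\int\hat g_x\,y\,d\hat\lambda.$$

Together with $\hat H_u=0$, this cancels the terms linear in $(y,v)$ in the Taylor expansion of $\mathcal L$. By (3.4), as $\|d\|_\infty+|\omega|\to0$,

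$$\mathcal L(d,\omega)=\hat J+J_1\omega+J''(d)+O(|\omega|s)+o(s^2),$$

where $\hat J:=J(\hat x,\hat u,0)$ and $J_1$ is a real constant. Hence there is $\delta>0$ such that, for $\|d\|_\infty\le\delta$ and $|\omega|\le\delta$,

$$\tfrac\alpha8\|d\|^2-C\omega^2\le\mathcal L(d,\omega)-\hat J-J_1\omega\le C(\|d\|^2+\omega^2). \tag{3.5}$$

*Step 2. Constraint qualification.* Let $X:=\mathbb R^n\times \mathrm C(\mathbb T)^m$, with the norm $\|\cdot\|_\infty$. Put

$$G(d,\omega):=\big(g(\cdot,x_1,\omega),\ \varphi(x(a),x(b),\omega)\big)\in \mathrm C(\mathbb T)\times\mathbb R^k,\qquad \mathcal K:=\{y\le0\}\times\{0\}.$$

The map $G$ is $\mathrm C^1$ near $(0,0)$, by the implicit function theorem applied to the integral form of the dynamics.

Choose a smooth $\chi$ with $\chi(\tau)=1/\tau$ for $\tau\ge c_0^2$, and set $\Xi:=\chi(|\hat g_{x_1}|^2)\,\hat g_{x_1}^T$. The components of $\Xi$ lie in $\mathcal D_q$, and $\hat g_{x_1}\Xi=1$ on $\mathcal O$. Approximating $-\Xi$ by (3.3) and applying (H3), we find $d_0\in\ker M$ with $\hat g_{x_1}\eta_1[d_0,0]\le-1/2$ on $\mathcal O$.

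Since $X$ is dense in $Z$ and $MZ=\mathbb R^k$, we have $MX=\mathbb R^k$, and $X\cap\ker M$ is dense in $\ker M$. We may therefore take $d_0\in X$, with $-1/4$ in place of $-1/2$. As $\hat g<0$ on the compact set $\mathbb T\setminus\mathcal O$, a small positive multiple of $d_0$ gives $\hat g+\hat g_{x_1}\eta_1<0$ on $\mathbb T$. Thus Proposition 2.2 applies.

*Step 3. A feasible competitor.* Let $\omega\ne0$ be small. Put $\Theta:=|\omega|^{2\theta}$ and $\zeta:=-\Xi\,\hat g_\omega$. By (3.3) there is $w\in Z_q^l$ with

$$\|\Lambda w-\zeta\|_\infty\le C|\omega|^{2\theta-1},\qquad\|w\|^2\le C|\omega|^{2\theta-2}.$$

By (1.3), $\eta_1[0,1]\in(W^q)^l$. Hence (H3) and the open mapping theorem provide $\bar d\in Z$, with $\|\bar d\|\le C(1+\|w\|)$, such that $\bar\eta:=\eta[\bar d,1]$ satisfies

$$\bar\eta_1=\Lambda w\ \text{ on }\mathcal O,\qquad\hat\varphi_{x(a)}\bar\eta(a)+\hat\varphi_{x(b)}\bar\eta(b)+\hat\varphi_\omega=0.$$

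In particular, $\omega\bar d=:(\xi,v)$ has squared norm $O(\Theta)$.

Fix $\delta_1\in(0,\delta/2)$ so small that Proposition 2.2 is valid for $\|d\|_\infty\le2\delta_1$ and small $|\omega|$. Replace $v$ by zero where $|v|>\delta_1$. This changes $v$ by at most $\|v\|_2^2/\delta_1=O(\Theta)$ in $L^1$. Then approximate the result within $\Theta$ in $L^2$ by a continuous function bounded by $\delta_1$.

We obtain $d\in X$ with $\|d\|^2=O(\Theta)$ and $\|d\|_\infty\le\delta_1+o(1)$. By (3.4), its state is $\hat x+\omega\bar\eta+O(\Theta)$. Consequently $\varphi=O(\Theta)$, and on $\mathcal O$

$$g=\hat g+\omega\,\hat g_{x_1}(\Lambda w-\zeta)+O(\Theta)=\hat g+O(\Theta).$$

Outside $\mathcal O$ we have $g<0$.

Proposition 2.2 now gives a feasible $d'$ with $\|d'-d\|_\infty=O(\Theta)$. The corresponding pair belongs to $\mathcal F_\delta(\omega)$, and along it $g=O(\Theta)$ on the support of $\hat\lambda$. Its cost is therefore $\mathcal L(d',\omega)+O(\Theta)$, and (3.5) yields

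$$V_\delta(\omega)\le\hat J+J_1\omega+C|\omega|^{2\theta}. \tag{3.6}$$

For $\omega=0$ this inequality is trivial.

*Step 4. Conclusion.* Every pair in $\mathcal F_\delta(\omega)$ satisfies $J\ge\mathcal L$. By (3.5) and (3.6), $\frac\alpha8\|d\|^2\le J-V_\delta(\omega)+C|\omega|^{2\theta}$. The first estimate in (3.4) completes the proof. ∎

**Remark 3.4.** At $\omega=0$, inequality (3.5) shows that $(\hat x,\hat u)$ is a weak local minimum with quadratic growth. So sufficiency survives the state constraint on every time scale. For $q=1$ the functions in $\mathcal D_1$ are Lipschitz and lie in $W^1$, and the same proof gives $1$-stability on every time scale. The loss of sensitivity begins at order two.

## 4. Lower bounds in sensitivity analysis

Throughout this section $q\ge2$, $n=q$, $l=m=1$, and $k=0$. Our main example is

$$\left.\begin{aligned}&\text{minimize}\quad\tfrac12|x(a)|^2+x_1(b)+\int_a^b\big\{\tfrac12u^2+x_1\big\}\,\Delta t\\&\text{subject to}\quad x_1^\Delta=x_2,\ \dots,\ x_q^\Delta=u,\qquad x_1(t)\ge\omega t^2\ \text{ on }\mathbb T.\end{aligned}\right\} \tag{4.1}$$

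It is regular on every time scale, with $(\hat x,\hat u)=0$, $\hat p=0$, $\mathcal O=\mathbb T$, and $J''(d)=\frac12\|d\|^2$. Its multiplier $\lambda_0$ is the $\Delta$-measure plus a unit atom at $b$. The support of $\lambda_0$ is all of $\mathbb T$, so strict complementarity holds as well.

**Theorem 4.1** (Sharpness)**.** *Let $\mathbb T=[0,1]\cup[2,3]$ and $q\ge2$. For all small $\omega>0$, the unique optimal control of (4.1) satisfies*

$$c\,\omega^{\theta_q}\le\|u_\omega\|_2\le C\omega^{\theta_q},\qquad c\,\omega^{1/2}\le\|u_\omega\|_\infty\le C\omega^{1/2}.$$

**Theorem 4.2** (Characterization of the time scales)**.** *Let $\mathbb T$ be a compact time scale.*

1. *For $q\ge2$ the following are equivalent: (a) every regular problem of order $q$ on $\mathbb T$ is $1$-stable; (b) problem (4.1) is $1$-stable; (c) condition (3.1) holds.*
2. *For $\theta\in(1/2,1]$, every regular problem of order $2$ on $\mathbb T$ is $\theta$-stable if and only if (3.2) holds. For $\theta=1$ this condition is (1.4).*

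We embed (4.1) in a family of problems. For a finite measure $\lambda\ge0$ and $z=(x(a),u)\in Z_q$, consider

$$\text{minimize}\quad\tfrac12\|z\|^2+\int\Lambda z\,d\lambda\qquad\text{subject to}\quad\Lambda z\ge\omega t^2. \tag{4.2}$$

The choice $\lambda=\lambda_0$ gives (4.1). By (2.2), problem (4.2) has the form (P$_\omega$) with

$$K=\tfrac12|x(a)|^2+\sum_{j=1}^qp_j(a)\,x_j(a),\qquad L=\tfrac12u^2+p_q^\sigma(t)\,u.$$

Since $q\ge2$, the function $p_q$ is continuous and $p_q^\sigma$ is rd-continuous. The problem is regular at $z=0$, with $\hat\lambda=\lambda$ and $\hat p_j=-p_j$.

By strong convexity, (4.2) has a unique minimizer $z_\omega=(x_\omega(a),u_\omega)$ in $Z_q$. For $\omega>0$, the point $z_\omega/\omega$ attains the minimum in

$$\Phi_\lambda(\omega):=\min_{z\in\mathcal C}\Big\{\frac\omega2\|z\|^2+\int(\Lambda z-t^2)\,d\lambda\Big\},\qquad\mathcal C:=\{z\in Z_q:\Lambda z\ge t^2\}.$$

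**Lemma 4.3.** *Let $\omega>0$ be small and $r:=\omega^{1/(2q-2)}$. Then $u_\omega$ is rd-continuous, $\|u_\omega\|_\infty\le C\omega^{1/2}$, and*

$$\omega\,\Phi_\lambda(\omega)=\tfrac12\|z_\omega\|^2+\int(\Lambda z_\omega-\omega t^2)\,d\lambda\le C\omega r=C\omega^{2\theta_q}. \tag{4.3}$$

*Proof.* Apply Lemma 3.3(1) to $t^2$ and add the constant $r$ to the approximating function. This gives $z$ with $0\le\Lambda z-t^2\le2r$ and $\|z\|^2\le Cr^{3-2q}$. Since $\omega r^{3-2q}=r$, estimate (4.3) follows.

Large constant functions satisfy the constraint strictly. By the multiplier rule for convex problems, $z_\omega=\Lambda^*(\lambda_\omega-\lambda)$ for some measure $\lambda_\omega\ge0$. By (2.2), $u_\omega$ is rd-continuous. The first coordinate of $z_\omega$ equals $\lambda_\omega(\mathbb T)-\lambda(\mathbb T)$, so $\|\lambda_\omega-\lambda\|$ stays bounded. Lemma 3.2 with $j=q$ gives

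$$\|u_\omega\|_\infty\le Cr^{q-1}+Cr^{-1/2}\|z_\omega\|\le C\omega^{1/2}.\qquad∎$$

Thus, for each fixed $\delta$ and all small $\omega>0$, the pair determined by $z_\omega$ belongs to $\mathcal F_\delta(\omega)$ and attains $V_\delta(\omega)$. In particular, $\theta$-stability of (4.2) implies $\|z_\omega\|=O(\omega^\theta)$.

*Proof of Theorem 4.1.* The upper bounds are contained in Lemma 4.3. Write $x=x_\omega$ and $e:=x_1-\omega t^2\ge0$. On each of the two intervals, $e$ lies in the ordinary Sobolev space $H^q$. Moreover, $e^{(j)}=x_{j+1}+O(\omega)$ for $j<q$, and $e^{(q)}=u_\omega+O(\omega)$. Norms of $e$ and its derivatives are taken with respect to Lebesgue measure.

The measure $\lambda_0$ has a unit atom at $1$, and $\omega^{\theta_q}=\omega r^{3/2-q}$. Hence (4.3) gives

$$e(1)\le C_1\omega r,\qquad\|e\|_1\le C\omega r,\qquad\|e^{(q)}\|_2\le C\omega r^{3/2-q}. \tag{4.4}$$

*Step 1. The gap forces a slope.* The dynamics give $x_1(2)=x_1(1)+x_2(1)$. Therefore, for small $\omega$,

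$$e'(1)=\omega+e(2)-e(1)\ge\omega/2. \tag{4.5}$$

*Step 2. The gap restricts the higher derivatives.* For $i<q$ and $s\in(0,1]$, rescaling the classical embedding inequality to intervals of length $s$ gives

$$\|e^{(i)}\|_\infty\le C\big(s^{-i-1}\|e\|_1+s^{q-i-1/2}\|e^{(q)}\|_2\big).$$

With $s=Nr$ and (4.4), the right side is at most $C\omega r^{-i}(N^{-i-1}+N^{q-i-1/2}r)$. Letting $\omega\to0$ and then $N\to\infty$ shows that $\|e^{(i)}\|_\infty=o(\omega r^{-i})$. Since $x_{j+1}(1)=x_j(2)-x_j(1)$, we obtain

$$e^{(j)}(1)=e^{(j-1)}(2)-e^{(j-1)}(1)+O(\omega)=o(\omega r^{1-j}),\qquad2\le j\le q-1. \tag{4.6}$$

*Step 3. A boundary layer before the gap.* Fix $N:=2C_1+4$ and put $I:=(1-Nr,1)$. Taylor's formula at $1$, together with (4.4)–(4.6), gives

$$0\le e(1-Nr)\le C_1\omega r-\tfrac N2\,\omega r+o(\omega r)+(Nr)^{q-1/2}\,\|e^{(q)}\|_{L^2(I)}.$$

Hence $\|e^{(q)}\|_{L^2(I)}\ge c\,\omega r^{3/2-q}$. The difference $u_\omega-e^{(q)}=O(\omega)$ is negligible at this scale, so $\|u_\omega\|_{L^2(I)}\ge c\,\omega^{\theta_q}$. Dividing by $(Nr)^{1/2}$ gives $\|u_\omega\|_\infty\ge c\,\omega^{1/2}$. ∎

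*Proof of Theorem 4.2.* (1) Theorem 3.1 shows that (c) implies (a), and (a) clearly implies (b). Assume (b). Then $z_\omega/\omega$ is bounded as $\omega\downarrow0$ and has a weak limit point $z\in\mathcal C$. By (4.3), $\int(\Lambda z-t^2)\,d\lambda_0=0$. The integrand is continuous and nonnegative, and $\lambda_0$ has full support. Hence $t^2=\Lambda z\in W^q$, which is (c).

(2) Sufficiency is Theorem 3.1(3). Conversely, suppose that (4.2) with $q=2$ is $\theta$-stable for every probability measure $\lambda$. Using $z_\omega/\omega$ as a competitor in $\Phi_\lambda(2\omega)$, we get

$$\Phi_\lambda(2\omega)\le\Phi_\lambda(\omega)+\frac{\|z_\omega\|^2}{2\omega}\le\Phi_\lambda(\omega)+C_\lambda\,\omega^{2\theta-1}.$$

By (4.3), $\Phi_\lambda(0+)=0$. Summation over $\omega/2,\omega/4,\dots$ therefore gives

$$\Phi_\lambda(\omega)=O(\omega^{2\theta-1})\qquad\text{for each }\lambda. \tag{4.7}$$

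This estimate is uniform in $\lambda$. Otherwise there are $\omega_i\to0$ and probability measures $\lambda_i$ with $\Phi_{\lambda_i}(\omega_i)\ge4^i\omega_i^{2\theta-1}$. The probability measure $\lambda:=\sum_{i\ge1}2^{-i}\lambda_i$ satisfies $\Phi_\lambda\ge2^{-i}\Phi_{\lambda_i}$, which contradicts (4.7).

The expression minimized in $\Phi_\lambda$ is convex and continuous in $z$. It is affine and weak\* continuous on the compact convex set of probability measures. By the minimax theorem [12], the supremum and the infimum can be interchanged:

$$\inf_{z\in\mathcal C}\Big\{\frac\omega2\|z\|^2+\|\Lambda z-t^2\|_\infty\Big\}=\sup_\lambda\Phi_\lambda(\omega)=O(\omega^{2\theta-1}).$$

Thus $E_2(t^2,C\omega^{2\theta-1})\le C\omega^{2\theta-2}$, that is, $E_2(t^2,\varepsilon)=O(\varepsilon^{-\kappa(\theta)})$. Lemma 3.3(4) now gives (3.2). ∎

**Example 4.4.** We compute the largest $\theta$ for which all regular problems of order $2$ on $\mathbb T$ are $\theta$-stable.

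(i) Suppose that $t>a$ is left-dense and right-scattered. Choose $t_i\uparrow t$ in $\mathbb T$ and put $\varepsilon_i:=\mu(t)(t-t_i)$. Then $\Sigma(\varepsilon_i)\ge\mu(t)^3/\varepsilon_i$, so the optimal exponent is $3/4$. This applies to the Cantor set, and to every perfect time scale other than an interval.

(ii) The exponent is $1$ on intervals, on finite sets, on $\{0\}\cup\{2^{-i}:i\ge0\}$, and on $\{0\}\cup[1,2]$. The mirror image $[0,1]\cup\{2\}$ of the last set has exponent $3/4$.

(iii) Let $\beta>2$. Let $\mathbb T$ consist of an increasing sequence and its limit, with successive gaps

$$2^{-1},\ 2^{-2\beta},\ 2^{-2},\ 2^{-3\beta},\ 2^{-3},\ \dots$$

For $i\ge2$, the gap $2^{-i}$ contributes $2^{i(\beta-2)}$ to $\Sigma(\varepsilon)$ when $\varepsilon\le2^{-i(\beta+1)}$. Every other contribution is at most the length of its gap. Hence $\Sigma(\varepsilon)\asymp\varepsilon^{-(\beta-2)/(\beta+1)}$, and the optimal exponent is $3\beta/(4\beta-2)$. Every number in $(3/4,1)$ therefore occurs on a time scale with continuous graininess and one accumulation point.

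## 5. Conclusions

For regular problems with a state constraint of order $q\ge2$, coercivity still implies weak local minimality on every time scale, but the sensitivity depends on the geometry of $\mathbb T$. The best exponent valid on all time scales is $\theta_q$, and a single gap between two intervals already produces it. Consequently, no extension of [10, Thm. 4.3] that covers (4.1) on all time scales can assert even a Lipschitz estimate.

The upper bounds concern one scalar constraint in the form (1.2)–(1.3), without pointwise control constraints. They compare the perturbed problem with the base problem, and they do not assert that $V_\delta(\omega)$ is attained in $\mathrm C_{\rm prd}$. In all the problems used for the lower bounds it is attained. For $q\ge3$ we have not characterized the time scales admitting a given exponent strictly between $\theta_q$ and $1$.

## A. Proofs of the approximation lemmas

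For a signed measure $\lambda$ we write $R:=\|\Lambda^*\lambda\|$ and $N_j:=\sup_{\mathbb T}|p_j|$. By (2.2), $|p_j(a)|\le R$ for $j\le q$, and $\int p_q^2\,\nabla t\le R^2$.

*Proof of Lemma 3.2.* For $j\ge2$ the function $p_j$ is Lipschitz with constant $N_{j-1}$. Let $t\in\mathbb T$. If $t-r<a$, then $|p_j(t)|\le R+rN_{j-1}$.

Otherwise the set $(t-r,t]\cap\mathbb T$ has $\nabla$-measure $t-\lfloor t-r\rfloor\ge r$. The $\nabla$-mean of $p_j$ over this set differs from $p_j(t)$ by at most $rN_{j-1}$. For $j<q$ the integral of $p_j$ is an increment of $p_{j+1}$, so the mean is at most $2N_{j+1}/r$ in modulus. For $j=q$ it is at most $r^{-1/2}R$. Therefore

$$N_j\le rN_{j-1}+\frac2rN_{j+1}+R\quad(2\le j<q),\qquad N_q\le rN_{q-1}+r^{-1/2}R. \tag{A.1}$$

We claim that, for all $r\in(0,1]$ and $2\le j\le q$,

$$N_j\le rN_{j-1}+Cr^{j-q-1/2}R. \tag{A.2}$$

This holds for $j=q$. Assume it for $j+1$. Use (A.1) with $r/2$, and then (A.2) for $j+1$ with $r/8$. This gives

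$$N_j\le\tfrac r2N_{j-1}+\tfrac12N_j+Cr^{j-q-1/2}R,$$

which proves the claim. Iterating (A.2) and using $N_1\le\|\lambda\|$ proves the lemma. ∎

*Proof of Lemma 3.3.*

*Step 1. Duality and part (1).* Suppose that

$$\Big|\int\zeta\,d\lambda\Big|\le\varepsilon\|\lambda\|+AR\qquad\text{for all signed measures }\lambda. \tag{A.3}$$

By the Hahn–Banach theorem, $\zeta$ then lies in the closure of $\{\Lambda z+y:\|z\|\le A,\ \|y\|_\infty\le\varepsilon\}$ in $\mathrm C(\mathbb T)$. Hence $E_q(\zeta,2\varepsilon)\le A^2$.

Write $\zeta=F(t,y)$. Since $q\ge2$, we have $y^\Delta=w$ with $w$ Lipschitz. Taylor's formula across each gap gives $\zeta^\Delta=\zeta_1+\mu\zeta_2$, where $\zeta_1:=F_t+F_yw$ is Lipschitz and $\zeta_2$ is bounded. Apply (2.1) twice and use $\mu p_1^\sigma=p_2-p_2^\sigma$ to obtain

$$\int\zeta\,d\lambda=p_1(a)\zeta(a)+p_2(a)\zeta_1(a)+\int_a^b\big\{p_2^\sigma\,\zeta_1^\Delta+(p_2-p_2^\sigma)\,\zeta_2\big\}\,\Delta t.$$

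Consequently

$$\Big|\int\zeta\,d\lambda\Big|\le CR+C\int_a^b(|p_2|+|p_2^\sigma|)\,\Delta t. \tag{A.4}$$

By Lemma 3.2, the right side is at most $Cr\|\lambda\|+Cr^{3/2-q}R$. This is an estimate of the form (A.3), and part (1) follows.

*Step 2. Part (2).* Let $\tilde\mu\in W^{q-1}$ equal $\mu$ a.e. We show by induction on $j\le q$ that a smooth function of finitely many elements of $W^j$ belongs to $W^j$. For $j=1$ this follows from local Lipschitz continuity.

Let $2\le j\le q$, and let the components of $y$ lie in $W^j$. Then $y^\Delta=w$ has components in $W^{j-1}$, and

$$F(y)^\Delta=\int_0^1\nabla F(y+\tau\tilde\mu w)\,w\,d\tau\qquad\text{a.e.}$$

The right side is a smooth function of $(y,\tilde\mu,w)$, so it lies in $W^{j-1}$. Thus $F(y)\in W^j$. Since $t\in W^q$, part (2) follows.

*Step 3. Part (3): the long gaps.* Let $q=2$. By (2.1), the formula $p(\tau):=\int(s-\tau)_+\,d\lambda(s)$ extends $p_2$ to the real interval $[a,b]$. This extension is affine on each gap, and $p'(\tau)=-\lambda([\tau,b])$ outside a countable set. We have

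$$\int_a^b|p^\sigma|\,\Delta t=\int|p|\,\nabla t\le CR,\qquad \int_a^b|p|\,\Delta t\le\int|p|\,\nabla t+\sum_t\mu(t)|p(t)|.$$

In view of (A.3) and (A.4), it suffices to prove

$$\sum_t\mu(t)|p(t)|\le C\varepsilon\|\lambda\|+C\,(1+\Sigma(\varepsilon))^{1/2}R. \tag{A.5}$$

For $t$ occurring in $\Sigma(\varepsilon)$, put

$$s_t:=\lfloor t-\varepsilon/\mu(t)\rfloor,\qquad\ell_t:=t-s_t,\qquad I_t:=(s_t,t]\cap\mathbb T.$$

Suppose that $t'<t$ and that both $\mu(t')$ and $\mu(t)$ exceed $\sqrt\varepsilon$. Then $t-t'\ge\mu(t')>\varepsilon/\mu(t)$. Hence

$$t\text{ occurs in }\Sigma(\varepsilon)\quad\text{and}\quad s_t\ge t'. \tag{A.6}$$

Put $h:=\sqrt{2\varepsilon}$, and call a gap *long* if $\mu(t)\ge h$ and *short* otherwise. By (A.6), the sets $I_t$ of the long gaps are disjoint, and only the first long gap can be absent from $\Sigma(\varepsilon)$. If it is absent, then $t-a<\varepsilon/\mu(t)$, and so $\mu(t)|p(t)|\le CR+\varepsilon\|\lambda\|$.

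Consider a long gap which occurs in $\Sigma(\varepsilon)$. On $(s_t,t)$, the derivative $p'$ differs from its value on $(t,\sigma(t))$ by at most $|\lambda|(I_t)$. The set $I_t$ has $\nabla$-measure $\ell_t$, and its points lie within $\varepsilon/\mu(t)$ of $t$. Averaging over $I_t$ gives

$$|p(t)|\le\Big(\frac1{\ell_t}\int_{I_t}p^2\,\nabla\tau\Big)^{1/2}+\frac\varepsilon{\mu(t)}\Big(|\lambda|(I_t)+\frac{|p(t)|+|p^\sigma(t)|}{\mu(t)}\Big).$$

Since $\varepsilon/\mu(t)^2\le1/2$, it follows that

$$\mu(t)|p(t)|\le\frac{2\mu(t)}{\sqrt{\ell_t}}\Big(\int_{I_t}p^2\,\nabla\tau\Big)^{1/2}+2\varepsilon\,|\lambda|(I_t)+\mu(t)|p^\sigma(t)|.$$

Summing and using the Cauchy–Schwarz inequality, we obtain

$$S:=\sum_{\rm long}\mu(t)|p(t)|\le2\,\Sigma(\varepsilon)^{1/2}R+3\varepsilon\|\lambda\|+CR. \tag{A.7}$$

*Step 4. Part (3): the short gaps.* Let $\pi$ be the $\nabla$-measure plus Lebesgue measure on the long gaps. Since $p$ is affine on gaps, $\int|p|\,d\pi\le S+CR$.

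Every interval $(\tau,\tau+2h]\subset[a,b]$ has $\pi$-measure at least $h$. Indeed, if $\lfloor\tau+2h\rfloor\ge\tau+h$, then its $\nabla$-measure is at least $h$. Otherwise $(\tau+h,\tau+2h]$ lies in a long gap.

For small $\varepsilon$, divide $[a,b]$ into closed intervals $Q$ with lengths between $6h$ and $12h$. Each outer third of $Q$ contains a point where $|p|\le h^{-1}\int_Q|p|\,d\pi$. These two points are at least $2h$ apart, and $p'$ oscillates by at most $|\lambda|(Q)$ on $Q$. Therefore

$$\max_Q|p|\le\frac Ch\int_Q|p|\,d\pi+Ch\,|\lambda|(Q).$$

The short gaps which begin in $Q$ have total length at most $13h$. Summation over $Q$ gives

$$\sum_{\rm short}\mu(t)|p(t)|\le C\,(S+R+\varepsilon\|\lambda\|).$$

Together with (A.7), this proves (A.5) and part (3).

*Step 5. Part (4).* Let $z=(\xi,v)\in Z_2$ generate $(y_1,y_2)$ with $\|y_1-t^2\|_\infty\le\varepsilon/8$. The terms of $\Sigma(\varepsilon)$ with $\ell_t\ge\mu(t)$ add up to at most $b-a$. Every other term satisfies $\varepsilon/\mu(t)\le\ell_t<\mu(t)$. For such a term,

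$$y_2(t)=\frac{y_1^\sigma(t)-y_1(t)}{\mu(t)}\ge2t+\mu(t)-\frac\varepsilon{4\mu(t)}\ge2t+\tfrac34\mu(t),$$

whereas

$$\frac1{\ell_t}\int_{s_t}^ty_2\,\Delta\tau=\frac{y_1(t)-y_1(s_t)}{\ell_t}\le2t+\frac\varepsilon{4\ell_t}\le2t+\tfrac14\mu(t).$$

Hence $\int_{s_t}^t|v|\,\Delta\tau\ge\mu(t)/2$, and so

$$\int_{s_t}^tv^2\,\Delta\tau\ge\frac{\mu(t)^2}{4\ell_t}.$$

These terms have $\mu(t)>\sqrt\varepsilon$, so the intervals $[s_t,t)$ are disjoint by (A.6). Their total contribution to $\Sigma(\varepsilon)$ is thus at most $4\|z\|^2$. Taking the infimum over $z$ proves part (4). ∎
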